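# Orders Revealed by Convex Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** A cyclically pseudomonotone map orders its domain through chains of half-spaces. In consumer theory this is the revealed preference relation. We ask which orders arise when the domain is convex and the map has an orienting direction. Consider any field of open convex cones on $\mathbb R^n$, $n\ge2$, which has an open graph and lies between a fixed circular cone and a fixed half-space. Our main result is that the order generated by this field arises exactly, up to a homeomorphism. The map can be taken single valued and can have, locally, any concave modulus of continuity that fails Osgood's condition. We also determine all the continuous pseudoconvex functions that integrate it. The possible suborders depend on the dimension. In $\mathbb R^2$ the finite ones are the intersections of two linear orders. In $\mathbb R^3$ the incidence order of a finite graph occurs if and only if the graph is planar. In $\mathbb R^n$, $n\ge4$, every countable order occurs.

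**Keywords** Pseudoconvexity · Cyclic Pseudomonotonicity · Cone Fields · Partial Orders · Revealed Preferences

**Mathematics Subject Classification (2020)** 26B25 · 06A06 · 34A12 · 91B42

## 1 Introduction

Crouzeix, Eberhard and Ralph [1] study the recovery of a pseudoconvex function from the normal cones to its level sets. Their tool is a relation $x'\in J(x)$ which records the comparisons forced by the normals. From it they build two functions $f_-$ and $f_+$ which enclose the normalised solutions, and they give an example where the two differ. Thus $J$ need not come from a single ranking of the points.

We ask what else $J$ can be. Cyclic pseudomonotonicity forbids strict cycles. Does it imply anything more, when the map is defined on a whole convex set and has an orienting direction?

In dimensions two and three it does: some finite orders are excluded. From dimension four on, no countable order is excluded. The positive results come from one construction, which realises exactly the order of any cone field in the sense of Section 4. For instance, the solutions of a single integration problem can be precisely the continuous increasing functions of $n$ solutions that form a coordinate system of $\mathbb R^n$.

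## 2 Statement of the Problem

Let $n\ge2$ and $e=(0,\dots,0,1)$. Let $V\subset\mathbb R^n$ be convex and let $\Gamma:V\rightrightarrows\mathbb R^n$ satisfy
$$\emptyset\ne\Gamma(x)\subset\{x^*:\langle x^*,e\rangle=1\}\qquad\forall x\in V.\tag{1}$$
A *chain* is a finite sequence $x_0,\dots,x_p$ in $V$, together with $x_i^*\in\Gamma(x_i)$, such that $\langle x_i^*,x_{i+1}-x_i\rangle\ge0$ for $i<p$. The map is *cyclically pseudomonotone* if all these products vanish whenever $x_p=x_0$, and *pseudomonotone* if this holds for $p=2$. It is *maximal* if it has no proper pseudomonotone extension satisfying (1). As in [1, Section 6.1], which develops [2], $J(x)$ is the set of end points of the chains starting at $x$. For $V=\mathbb R^n$ the two bounds are
$$f_-(x)=\sup\{\lambda:x\in J(\lambda e)\},\qquad f_+(x)=\inf\{\lambda:\lambda e\in J(x)\}.$$

A *weak solution* is a quasiconvex $f$ such that $\langle x^*,x'-x\rangle\le0$ whenever $x^*\in\Gamma(x)$ and $f(x')<f(x)$. A *solution* is a continuous g-pseudoconvex $f$ such that $\Gamma(x)$ generates the normal cone to $\{f\le f(x)\}$ at every $x$. Here g-pseudoconvex means that $f$ is quasiconvex and that $\{f<f(x)\}$ and $\{f\le f(x)\}$ have the same interior and the same closure whenever the first has interior points.

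A partially ordered set $\mathcal P$ *occurs* for $\Gamma$ if there are points $x_i\in V$, $i\in\mathcal P$, with
$$x_k\in J(x_i)\iff i\le k.$$
Our problem is to find which orders occur and, more strongly, to prescribe the whole relation $J$.

The closest earlier results are the following. De Pascale and Pegon prove that the chains of a regular nonvanishing cyclically quasimonotone map induce a total preorder [3]. They also prove that quasiconvex potentials exist without regularity, although they need not be unique [4]. Mas-Colell [5] found distinct continuous convex preferences with the same demand. Lavrentieff [6] built a scalar differential equation with nonuniqueness at every point. Bonatti and Franks [7] built a continuous planar vector field tangent to two foliations which cross on a dense set. These examples exhibit several solutions. To prescribe $J$ one must also exclude every unwanted solution, and for $n\ge3$ one must do so for an overdetermined system.

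Section 3 gives the restrictions in low dimensions. Section 4 introduces cone fields and Section 5 contains the construction. The main results are in Section 6, and Section 7 transfers them to demand functions.

We put $m=n-1$ and write $x=(y,s)$ or $\xi=(\eta,t)$ with $y,\eta\in\mathbb R^m$. For functions of $(y,t)$, the symbols $\nabla$ and $\partial^\beta$ refer to $y$ only. We fix a nondecreasing $C^\infty$ function $H$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

A *modulus* is a continuous, concave, nondecreasing $\omega:[0,\infty)\to[0,\infty)$ vanishing only at $0$. It is *non-Osgood* if $\int_0^1dr/\omega(r)<\infty$. One example equals $r\log^2(1/r)$ near $0$. A map $F$ has *local modulus* $\omega$ if $\|F(x)-F(x')\|\le C\omega(\|x-x'\|)$ on each compact set, with $C$ depending on the set.

## 3 Restrictions in Dimensions Two and Three

In this section $\Gamma$ is any cyclically pseudomonotone map satisfying (1).

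**Lemma 3.1**

1. *If $x'\in J(x)$, there is a polygonal path from $x$ to $x'$ whose points $z$ all satisfy $z\in J(x)$ and $x'\in J(z)$.*
2. *If $z,z'\in V$ differ by a multiple of $e$, then $z'\in J(z)$ or $z\in J(z')$.*

*Proof:* 1) Join consecutive points of a chain by segments. Let $z$ lie strictly between $x_i$ and $x_{i+1}$ and let $z^*\in\Gamma(z)$. Then $\langle x_i^*,z-x_i\rangle\ge0$. Pseudomonotonicity gives $\langle z^*,z-x_i\rangle\ge0$, hence $\langle z^*,x_{i+1}-z\rangle\ge0$. So $z$ can be inserted in the chain. 2) follows from (1). $\square$

The *incidence order* of a simple graph has the vertices and the edges as elements, each edge being above its two ends.

**Proposition 3.1**

1. *If $n=2$, every finite order that occurs is the intersection of two linear orders.*
2. *If $n=3$ and the incidence order of a finite graph occurs, the graph is planar.*

*Proof:* 1) Incomparable points $x_i=(y_i,s_i)$ have different abscissas. Write $i\lhd k$ if $i,k$ are incomparable and $y_i<y_k$. Suppose that $i\lhd j\lhd k$ and that $i,k$ are comparable. The path of Lemma 3.1 between $x_i$ and $x_k$ meets the vertical line through $x_j$. Then $j$ is comparable with $i$ or with $k$, a contradiction. So $\lhd$ is transitive. An order whose incomparable pairs can be transitively oriented is the intersection of two linear orders [8].

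2) For each edge $a=\{i,i'\}$, join $x_i$ and $x_{i'}$ to $x_a$ by the paths of Lemma 3.1. Project along $e$ to obtain a drawing of the graph in $\mathbb R^2$. If the projected paths from $x_i$ to $x_a$ and from $x_k$ to $x_b$ meet, the lemma gives $x_b\in J(x_i)$ or $x_a\in J(x_k)$. Hence edges without a common vertex are drawn disjointly, and they remain so after a small perturbation into general position. By the Hanani–Tutte theorem [9], a graph drawn so that all such pairs cross an even number of times is planar. $\square$

Part 1 is analogous to a result of Boodaghians [10] on the direct revealed preference relation of finitely many observations. Part 2 is analogous to Scheinerman's theorem [11] that a graph is planar exactly when its incidence order is an inclusion order of discs.

## 4 Cone Fields and Their Orders

The notions of this section are familiar from Lorentzian causality; see [12] for instance. A *cone field* is a map $K:\mathbb R^n\rightrightarrows\mathbb R^n$ with open graph, whose values are open convex cones such that
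$$\{(p,\tau):\tau>\|p\|\}\subset K(\xi)\subset\{(p,\tau):\tau>0\}.$$
Equivalently, $K(\xi)=\{(p,\tau):\tau>\ell(\xi,p)\}$, where $\ell$ is upper semicontinuous, $\ell(\xi,\cdot)$ is sublinear and $0\le\ell(\xi,p)\le\|p\|$. After a linear change of coordinates, any nonempty open convex cone other than $\mathbb R^n$ is a constant cone field.

A path $t\mapsto(\sigma(t),t)$ on a nondegenerate compact interval is *rising* if $\sigma$ is $C^1$ and $\ell((\sigma(t),t),\sigma'(t))<1$. Write $\xi\prec\xi'$ if a rising path goes from $\xi$ to $\xi'$. Since $K$ has convex values and an open graph, corners can be rounded and end points can be moved slightly. So $\prec$ is transitive and open. It is irreflexive because $t$ increases.

A function $u$ is *nondecreasing* if $\xi\prec\xi'$ implies $u(\xi)\le u(\xi')$, and *increasing* if this inequality is always strict. A *barrier* is a function $\gamma:\mathbb R^m\to\mathbb R$ such that
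$$(\eta,t)\prec(\eta',t'),\quad t\ge\gamma(\eta)\quad\Longrightarrow\quad t'>\gamma(\eta').$$
Constants are barriers, and every barrier is 1-Lipschitz.

**Lemma 4.1** *Let $\xi_0\in\mathbb R^n$.*

1. *The set $\{\xi:\xi_0\prec\xi\}$ is the strict epigraph of a barrier whose graph contains $\xi_0$. The set $\{\xi:\xi\prec\xi_0\}$ is the strict hypograph of such a barrier.*
2. *If $u$ is continuous and increasing, there is a barrier $\gamma$ such that $u(\eta,t)-u(\xi_0)$ has the sign of $t-\gamma(\eta)$.*

*Proof:* 1) Put $\gamma(\eta)=\inf\{t:\xi_0\prec(\eta,t)\}$. This lies between $t_0$ and $t_0+\|\eta-\eta_0\|$. By openness and transitivity the first set is $\{t>\gamma(\eta)\}$. If $t\ge\gamma(\eta)$ and $(\eta,t)\prec\xi'$, then $\xi_0\prec(\eta,t+\tau)\prec\xi'$ for small $\tau>0$. So $\gamma$ is a barrier. The second set is treated symmetrically.

2) Each $u(\eta,\cdot)$ is continuous, strictly increasing, and takes values on both sides of $u(\xi_0)$. Define $\gamma$ by $u(\eta,\gamma(\eta))=u(\xi_0)$. $\square$

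## 5 An Associated Differential Equation

Fix a cone field and a non-Osgood modulus $\omega$. We shall turn all barriers, by one homeomorphism, into solutions of one equation.

**Theorem 5.1** *For each $\varepsilon\in(0,1)$ there are a homeomorphism $\Psi$ of $\mathbb R^n$ and a map $v:\mathbb R^n\to\mathbb R^m$ with the following properties.*

1. *$\|v\|\le\varepsilon$ and $v$ has local modulus $\omega$.*
2. *For each barrier $\gamma$ there is a $C^\infty$ function $\varphi:\mathbb R^m\to\mathbb R$ such that*
$$\nabla\varphi(y)=v(y,\varphi(y)),\qquad\|\nabla^2\varphi\|\le\varepsilon,$$
*and $s-\varphi(y)$ has the sign of $t-\gamma(\eta)$ whenever $(\eta,t)=\Psi(y,s)$.*
3. *If $\Psi(x)\prec\Psi(x')$, there is a piecewise $C^1$ path from $x$ to $x'$ along which $\dot s>\langle v(y,s),\dot y\rangle$.*

The proof alternates contractions at smaller and smaller scales, in the spirit of Whitney's example [13]. Gluing graphs by partitions of unity is standard in foliation theory [14]. The selection by colours in Step 1 below resembles a scheduling device of Lynch [15].

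### 5.1 A Partition of Unity

**Lemma 5.1** *There is a $C^\infty$ function $\chi\ge0$ supported in $[-0.6,0.6]^m$, with $\sum_{z\in\mathbb Z^m}\chi(\cdot-z)=1$, such that for each $\tau>0$ and all sufficiently small $d\ge0$,*
$$d\,\|\nabla\chi\|\le\tau\,\omega(d\chi)\quad\text{on }\mathbb R^m.\tag{2}$$

*Proof:* Property (2) passes to tensor products, so let $m=1$. Invert $r\mapsto\int_0^rd\rho/\omega(\rho)$ and extend the inverse by zero to the negative axis. This gives a solution of $k'=\omega(k)$. Convolve it with a smooth probability density which is positive exactly on $(0,1)$. The result $k_1$ vanishes exactly on $(-\infty,0]$, and $0\le k_1'\le\omega(k_1)$ by Jensen's inequality. Then $k_2(r)=k_1(r^3)$ satisfies $0\le k_2'\le3r^2\omega(k_2)$.

Choose a smooth $H_0$ equal to $0$ on $(-\infty,-0.1]$, to $1$ on $[0.1,\infty)$, and strictly between these values elsewhere, with $H_0(-0.1+r)=1-H_0(0.1-r)=k_2(r)$ for small $r$. Put $\chi(y)=H_0(y+\frac12)-H_0(y-\frac12)$.

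Close enough to the ends of the support, $d|\chi'|\le\tau d\,\omega(\chi)\le\tau\omega(d\chi)$ for $d\le1$, by concavity. On the rest of the support $\chi$ is bounded away from zero. There (2) holds for small $d$, because $\omega(r)/r\to\infty$ as $r\to0$. $\square$

Note that $\chi(0)=1$.

### 5.2 Frames

Let $M\ge1$, $0\le q<1$ and $A\ge0$. A *frame with bounds $(M,q,A)$* is a pair of maps $\Theta:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R$ such that:

- (F1) $P(y,t)=(\Theta(y,t),t)$ is a $C^1$ diffeomorphism of $\mathbb R^n$, and the operator norm $c=\|D_y\Theta\|$ satisfies $0<\inf c\le\sup c\le M$.
- (F2) $\ell(P,\partial_t\Theta)\le q$ everywhere.
- (F3) Each $\partial^\beta g$ exists and is $C^1$, each $\partial_t\partial^\beta g$ is bounded, and $\inf\partial_tg>0$.
- (F4) Each gap $D=g(\cdot,t')-g(\cdot,t)$, $t\le t'$, satisfies $\|\nabla D\|\le A\,\omega(D)$.

The frame is *$(k,\rho,\delta)$-flat* if
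$$|\partial_t\partial^\beta g(y,t)|\;c(y',t)\le\delta\qquad\text{for }|\beta|\le k,\ \|y-y'\|_\infty\le\rho,\ t\in\mathbb R.\tag{3}$$

A frame approximates $\Psi$ by the map $(y,g(y,t))\mapsto P(y,t)$. Flatness will force the preimage of each barrier to be almost tangent to the graphs of the functions $g(\cdot,t)$. The next lemma improves flatness by making one of the two factors in (3) small at every point. At the same time it keeps one chosen rising path transverse to these graphs, with a margin $\mu$ that does not depend on the improvement.

### 5.3 The Inductive Step

**Lemma 5.2** *There is $L\ge1$, depending only on $m$, with the following property. Given $M,q,k$ and $\rho,\varepsilon>0$, there is $\delta>0$ such that the statement below holds.*

*Let $(\Theta,g)$ be a $(k,\rho,\delta)$-flat frame with bounds $(M,q,A)$, and let $(\sigma(t),t)$, $t\in I_0$, be a rising path. Then there are $\tilde q<1$ and $\tilde\rho,\mu>0$ such that, for all $\tilde k$ and $\tilde\delta>0$, some $(\tilde k,\tilde\rho,\tilde\delta)$-flat frame $(\tilde\Theta,\tilde g)$ with bounds $(LM,\tilde q,A+\varepsilon)$ satisfies:*

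1. *$\|\tilde P-P\|\le\varepsilon$ and $\|\tilde P^{-1}-P^{-1}\|\le\varepsilon$ everywhere;*
2. *$|\partial^\beta(\tilde g-g)|\le\varepsilon$ for $|\beta|\le k$, and $g(y,t-\varepsilon)\le\tilde g(y,t)\le g(y,t+\varepsilon)$;*
3. *for some $C^1$ map $b:I_0\to\mathbb R^m$ and all $t\in I_0$,*
$$\|\tilde\Theta(b(t),t)-\sigma(t)\|\le\varepsilon,\qquad\partial_t\tilde g(b(t),t)>\mu\|b'(t)\|.$$

*Proof:* Put $\Lambda=3^m$ and $a_i=5^{\Lambda-i}\cdot8\sqrt m\,w/(1-q)$ for $0\le i\le\Lambda$. Here $w>0$ is chosen so that
$$(2\Lambda+2)w\le\rho,\qquad a_0M\le\varepsilon/2.$$
In particular $2\sqrt m\,wM\le\varepsilon$. Steps 4 and 5 impose two smallness conditions on $\delta$. They involve only $k,w,a_0,\varepsilon$ and the fixed $\chi,\omega$.

Extend $\sigma$ to a rising path on a compact interval $I$ whose interior contains $I_0$. Define the $C^1$ map $b_0$ on $I$ by $\Theta(b_0(t),t)=\sigma(t)$. It takes only countably many values on intervals of constancy. Choose a translate $Z$ of $w\mathbb Z^m$ containing none of these values. Put $Q_z(r)=\{y:\|y-z\|_\infty\le rw\}$.

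*Step 1: disjoint boxes.* Call $z,z'\in Z$ neighbours if $\|z-z'\|_\infty=w$. Colour $Z$ with the colours $1,\dots,\Lambda$ according to the classes modulo $3w\mathbb Z^m$. A point and its neighbours carry each colour exactly once. For $z$ of colour $i$, put
$$d_z(t)=\max_{Q_z(2\Lambda-2i+1)}c(\cdot,t),\qquad d_z^*(t)=\max_{Q_z(2\Lambda+1)}c(\cdot,t),$$
and define the measures $\nu_z=dt/d_z$ and $\nu_z^*=dt/d_z^*$. Their densities are continuous and lie between $1/M$ and $1/\inf c$. Let $z_1,\dots,z_i=z$ be the points of colours $1,\dots,i$ among $z$ and its neighbours. The corresponding cubes are nested, so
$$\nu_z^*\le\nu_{z_1}\le\dots\le\nu_{z_i}.\tag{4}$$

Proceed by increasing colour. For $z$ of colour $i$, choose a maximal family $\mathcal I_z$ of open intervals of $\nu_z$-measure $a_i$, at mutual $\nu_z$-distance at least $a_i$, which miss the intervals already chosen for the neighbours of $z$.

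We claim that every open interval of $\nu_z^*$-measure at least $a_0$ contains a member of $\mathcal I_z$. An open interval of $\nu_{z_l}$-measure at least $a_{l-1}=5a_l$ contains one of measure $a_l$ which misses the members of $\mathcal I_{z_l}$. Apply this for $l=1,\dots,i-1$, using (4). We obtain a subinterval of $\nu_z$-measure $5a_i$ which misses the intervals of all earlier neighbours. By maximality, its middle fifth is at $\nu_z$-distance less than $a_i$ from a member of $\mathcal I_z$. That member lies in the subinterval, which proves the claim.

In the middle third (for $\nu_z$) of each member, choose a nondegenerate closed interval missing the closed nowhere dense set $\{t\in I:b_0(t)=z\}$. Call it a *plateau*. With finitely many exceptions in all, we take the whole middle third. Choose a $C^1$ function $\theta_z:\mathbb R\to[0,1]$ which vanishes outside the members of $\mathcal I_z$, equals $1$ exactly on the plateaus, and satisfies
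$$|\theta_z'|\le4/(a_\Lambda d_z).\tag{5}$$
For neighbours, $\theta_z\theta_{z'}=0$.

List the plateaus of $z$ in increasing order as $[t_l,t_l']$, $l\in\mathbb Z$, and put
$$\pi_z(t)=t_l+(t_{l+1}-t_l)\,H\Big(\frac{t-t_l}{t_l'-t_l}\Big),\qquad t_l\le t\le t_{l+1}.$$
The functions $\pi_z$ are smooth and nondecreasing. Their derivatives are uniformly bounded, and $\pi_z'=0$ where $\theta_z\ne1$. The interval $(t_l,t_{l+1})$ contains no member of $\mathcal I_z$, so its $\nu_z^*$-measure is less than $a_0$. By flatness, $|\partial_t\partial^\beta g|\le\delta/d_z^*$ over $Q_z(1)$ for $|\beta|\le k$. Therefore
$$|\pi_z(t)-t|\le\frac\varepsilon2,\qquad|\partial^\beta g(y,\pi_z(t))-\partial^\beta g(y,t)|\le\delta a_0\quad(y\in Q_z(1),\ |\beta|\le k).\tag{6}$$

*Step 2: horizontal contraction in the boxes.* Fix a smooth $\zeta:\mathbb R^m\to[0,1]$ which is supported in $(-1,1)^m$, equals $1$ on $[-0.8,0.8]^m$ and is nonincreasing along rays from $0$. Put $\zeta_z(y)=\zeta((y-z)/w)$. For $0\le\kappa<1$ let
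$$T_\kappa(y,t)=y-(1-\kappa)\sum_{z\in Z}\theta_z(t)\zeta_z(y)(y-z).$$
For fixed $t$, the cubes $Q_z(1)$ with $\theta_z(t)>0$ have disjoint interiors. On such a cube, $T_\kappa$ multiplies $y-z$ by the factor $1-(1-\kappa)\theta_z\zeta_z$, which is nondecreasing along rays. The eigenvalues of $D_yT_\kappa$ are at least this factor, and $\|D_yT_\kappa\|\le L_0$ with $L_0\ge1$ depending only on $\zeta$. For $\kappa>0$, therefore, $T_\kappa(\cdot,t)$ is a diffeomorphism preserving these cubes, and $(D_yT_\kappa)^{-1}$ is bounded.

For $\kappa=0$, the same description shows that $(y,t)\mapsto(T_0(y,t),t)$ is a diffeomorphism from the open set where all $\theta_z\zeta_z<1$ onto the complement of $\{(z,t):z\in Z,\ \theta_z(t)=1\}$. The choice of the plateaus thus gives a $C^1$ map $b$ on $I$ with $T_0(b(t),t)=b_0(t)$.

Put $\Theta^\kappa(y,t)=\Theta(T_\kappa(y,t),t)$. Then $\Theta^0(b(t),t)=\sigma(t)$. By (5), $c(T_\kappa,t)\|\partial_tT_\kappa\|\le4\sqrt m\,w/a_\Lambda=(1-q)/2$. Sublinearity and (F2) give
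$$\ell\big((\Theta^\kappa,t),\partial_t\Theta^\kappa\big)\le(1+q)/2\qquad(0\le\kappa<1).\tag{7}$$

*Step 3: horizontal contraction along the path.* Choose $\tilde q<1$ larger than $(1+q)/2$ and than $\max_I\ell((\sigma,t),\sigma')$. Let $\theta:\mathbb R\to[0,1]$ be smooth, supported in the interior of $I$, and equal to $1$ near $I_0$. For $0<r\le\min(1,w/10)$, let
$$h_r(y)=H\Big(\frac r{\max H'}\log\frac r{\|y\|}\Big),\qquad h_r(0)=1.$$
This function vanishes for $\|y\|\ge r$, equals $1$ on a ball of radius $r_0\in(0,r)$, and satisfies $\|y\|\,\|\nabla h_r(y)\|\le r$. Put
$$\lambda=(1-\kappa)\theta(t)h_r(y-b(t)),\qquad R_\kappa(y,t)=y-\lambda\,(y-b(t)),$$
with $R_\kappa(y,t)=y$ for $t\notin I$, and define
$$\tilde\Theta(y,t)=\Theta^\kappa(R_\kappa(y,t),t).$$
As in Step 2, for $\kappa>0$ the map $R_\kappa(\cdot,t)$ is a diffeomorphism, $\|D_yR_\kappa\|\le2$ and $(D_yR_\kappa)^{-1}$ is bounded. So (F1) holds with $L=2L_0$. The maps $T_\kappa$ and $R_\kappa$ move points by at most $\sqrt m\,w$. This gives assertion 1. Since $R_\kappa(b(t),t)=b(t)$ and $\|T_\kappa-T_0\|\le\sqrt m\,w$, the first inequality of assertion 3 holds too.

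We check (F2). Outside the tube $\{t\in I,\ \|y-b(t)\|\le r\}$ it follows from (7). In the tube, $\partial_tR_\kappa=\lambda b'(t)+O(r)$ uniformly in $\kappa$. Also $\sigma'=\partial_t\Theta^0+D_y\Theta^0\,b'$ along $(b(t),t)$. Hence, uniformly in the tube as $(r,\kappa)\to(0,0)$,
$$\tilde\Theta=\sigma(t)+o(1),\qquad\partial_t\tilde\Theta=(1-\lambda)\,\partial_t\Theta^0(b(t),t)+\lambda\,\sigma'(t)+o(1).$$
By (7) and convexity, $\ell<\tilde q$ on the compact set described by the main terms for $t\in I$ and $\lambda\in[0,1]$. By upper semicontinuity this persists nearby. We can therefore fix $r$ so that (F2) holds with $\tilde q$ for all small $\kappa$. Put $\tilde\rho=r_0/(2\sqrt m)$.

*Step 4: vertical contraction elsewhere.* Let $\psi$ be a continuous probability density, positive on $I_0$ and supported where $\theta=1$. Put $\chi_z(y)=\chi((y-z)/w)$ and
$$E(y,t)=\int_{-\infty}^t\psi(\tau)\,\chi\Big(\frac{y-b(\tau)}{\tilde\rho}\Big)d\tau,$$
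$$\tilde g(y,t)=\kappa g(y,t)+(1-\kappa)\sum_{z\in Z}\chi_z(y)\,g(y,\pi_z(t))+\alpha E(y,t).\tag{8}$$
Using Lemma 5.1, fix $\alpha>0$ independent of $\kappa$ and so small that
$$\alpha|\partial^\beta E|\le\frac\varepsilon2\ \ (|\beta|\le k),\qquad\alpha\le\frac\varepsilon2\inf\partial_tg,\qquad\alpha\|\nabla\chi\|\le\frac{\varepsilon\tilde\rho}2\,\omega(\alpha\chi).\tag{9}$$
By (6) and Leibniz's rule, the derivatives in $y$ of $\tilde g-g-\alpha E$ up to order $k$ are bounded by $C(k,w,\chi)\,\delta a_0$. We require this to be at most $\varepsilon/2$. Moreover $\tilde g-\alpha E$ lies between $g(y,t-\varepsilon/2)$ and $g(y,t+\varepsilon/2)$, and $0\le E\le1$. Assertion 2 follows.

Next,
$$\partial_t\tilde g=\kappa\,\partial_tg+(1-\kappa)\sum_z\chi_z(y)\pi_z'(t)\,(\partial_tg)(y,\pi_z(t))+\alpha\psi(t)\chi\Big(\frac{y-b(t)}{\tilde\rho}\Big).\tag{10}$$
So (F3) holds, and each $\partial_t\partial^\beta\tilde g$ is bounded independently of $\kappa$. Also $\partial_t\tilde g(b(t),t)\ge\alpha\psi(t)$. This gives the second inequality of assertion 3, with $\mu$ independent of $\kappa$.

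*Step 5: the modulus.* Fix $t\le t'$. Let $D$ be the corresponding gap of $g$, and put $D_z=g(\cdot,\pi_z(t'))-g(\cdot,\pi_z(t))\ge0$. The gap of $\tilde g$ is $D^0+D^1$, where
$$D^0=\kappa D+(1-\kappa)\sum\chi_zD_z,\qquad D^1=\alpha E(\cdot,t')-\alpha E(\cdot,t)\ge0.$$
By (9) and Jensen's inequality, $\|\nabla D^1\|\le\frac\varepsilon2\omega(D^1)$. By (F4) and concavity,
$$\|\nabla D^0\|\le A\,\omega(D^0)+(1-\kappa)\Big\|\sum D_z\nabla\chi_z\Big\|.$$
At a given $y$, only the at most $2^m$ points $z$ with $y\in Q_z(0.6)$ contribute. Let $D_*$ be the least of their values $D_z(y)$. Since $\sum\nabla\chi_z=0$, we may replace $D_z$ by $D_z-D_*$ in the last sum. Each number $d=(1-\kappa)(D_z(y)-D_*)$ lies in $[0,4\delta a_0]$ by (6), and satisfies $d\chi_z(y)\le D^0(y)$.

We require $\delta$ to be so small that (2) holds for $d\le4\delta a_0$ with $\tau=2^{-m-1}\varepsilon w$. The last term above is then at most $\frac\varepsilon2\omega(D^0)$. Thus (F4) holds with $A+\varepsilon$.

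*Step 6: flatness.* Let $\|y-y'\|_\infty\le\tilde\rho$, and recall that $\tilde\rho\le r\le w/10$. There are three cases.

- Suppose that $y\in Q_z(0.6)$ and $\pi_z'(t)\ne0$ for some $z$. Then $\theta_z(t)=1$ and $R_\kappa(y',t)\in Q_z(0.8)$, where $D_yT_\kappa=\kappa\,\mathrm{Id}$. So $\tilde c(y',t)\le2\kappa M$.
- Suppose that $\psi(t)\ne0$ and $\|y-b(t)\|_\infty\le0.6\tilde\rho$. Then $\theta(t)=1$ and $\|y'-b(t)\|<r_0$, so $D_yR_\kappa(y',t)=\kappa\,\mathrm{Id}$. So $\tilde c(y',t)\le\kappa L_0M$.
- Otherwise (10) gives $\partial_t\partial^\beta\tilde g(y,t)=\kappa\,\partial_t\partial^\beta g(y,t)$.

In each case the product in (3) for the new frame is at most $C_\beta\kappa$, with $C_\beta$ independent of $\kappa,y,y',t$. The numbers $\tilde q,\tilde\rho,\mu$ were fixed independently of $\kappa$. Given $\tilde k$ and $\tilde\delta$, it remains to take $\kappa>0$ small enough. $\square$

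### 5.4 Proof of Theorem 5.1

Choose rising paths $\sigma_j$, $j\ge0$, whose pairs of end points are dense in the open set $\{(\xi,\xi'):\xi\prec\xi'\}$. Start with $q_0=0$, $\rho_0=1$ and $\varepsilon_0=\varepsilon/(2m)$. Whenever $q_j,\rho_j,\varepsilon_j$ are known, take $\delta_j\le2^{-j}(1-q_j)$ small enough for Lemma 5.2 with the data $L^j,q_j,j+2,\rho_j,\varepsilon_j$.

The first frame is $\Theta_0=y$, $g_0=\delta_0t$. Suppose that $(\Theta_j,g_j)$ is $(j+2,\rho_j,\delta_j)$-flat with bounds $(L^j,q_j,\sum_{i<j}\varepsilon_i)$. Applied to $\sigma_j$, the lemma first gives $q_{j+1},\rho_{j+1},\mu_j$. Choose $\varepsilon_{j+1}\le\varepsilon_j/2$ with
$$2\sqrt m\,\varepsilon_{j+1}+\omega(2\varepsilon_{j+1})\le\mu_j.\tag{11}$$
This determines $\delta_{j+1}$. The lemma then gives a $(j+3,\rho_{j+1},\delta_{j+1})$-flat frame $(\Theta_{j+1},g_{j+1})$ and a map $b_j$.

The maps $P_j$ and $P_j^{-1}$ converge uniformly. Their limits are continuous and mutually inverse, so $P=\lim P_j$ is a homeomorphism. The functions $g_j$ and all their derivatives in $y$ converge uniformly. The limit $g$ satisfies $\|\nabla g\|\le\varepsilon$, $\|\nabla^2g\|\le\varepsilon$, (F4) with $A=1$, and
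$$g_j(y,t-2\varepsilon_j)\le g(y,t)\le g_j(y,t+2\varepsilon_j).$$
Given $t<t'$, take $j$ with $4\varepsilon_j<t'-t$ to see that $g(y,t)<g(y,t')$. Since $g-\delta_0t$ is bounded, $G(y,t)=(y,g(y,t))$ is a homeomorphism of $\mathbb R^n$. Define
$$\Psi=P\circ G^{-1},\qquad v=(\nabla g)\circ G^{-1}.$$

1) By (F4), $\|v(y,s)-v(y,s')\|\le\omega(|s-s'|)$. Moving first along the graph of some $g(\cdot,t)$ and then vertically gives
$$\|v(y,s)-v(y',s')\|\le\varepsilon\|y-y'\|+\omega\big(|s-s'|+\varepsilon\|y-y'\|\big).$$
The assertion follows from the concavity of $\omega$.

2) Let $\gamma$ be a barrier. The paths $t\mapsto P_j(y,t)$ are rising and $\|\Theta_j-y\|\le1$. Hence $t-\gamma(\Theta_j(y,t))$ has exactly one zero $\lambda_j(y)$, is negative before it and is positive after it. Also $|\lambda_j-\gamma|\le1$.

For $d\in\mathbb R^m$, the path $t\mapsto P_j(y+(t-\lambda_j(y))d,t)$ is rising as long as $c_j\|d\|<1-q_j$. For such $t>\lambda_j(y)$ it lies above the barrier. Consequently $\lambda_j$ is Lipschitz, and $\|\nabla\lambda_j(y)\|\le c_j(y,\lambda_j(y))/(1-q_j)$ almost everywhere. By flatness, for $|\beta|\le j$ and almost every $y$,
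$$\big\|\nabla\big[\partial^\beta g_j(y,\lambda_j(y))\big]-(\nabla\partial^\beta g_j)(y,\lambda_j(y))\big\|\le\frac{\delta_j}{1-q_j}\le2^{-j}.\tag{12}$$

Taking $\beta=0$, we see that the functions $g_j(y,\lambda_j(y))$ are equi-Lipschitz. They are locally uniformly bounded, so a subsequence converges locally uniformly to some $\varphi$. Since $g_j\to g$ uniformly and $G$ is a homeomorphism, along this subsequence $\lambda_j\to\lambda$ locally uniformly, where $g(y,\lambda(y))=\varphi(y)$.

Passing to the limit in (12) shows that each $\partial^\beta g(y,\lambda(y))$ is $C^1$, with gradient $(\nabla\partial^\beta g)(y,\lambda(y))$. So $\varphi$ is $C^\infty$ and $\partial^\beta\varphi(y)=\partial^\beta g(y,\lambda(y))$. This gives the equation and the bound on $\nabla^2\varphi$.

Finally, $P_j$ maps the closed epigraph and the closed hypograph of $\lambda_j$ onto those of $\gamma$. Since both $P_j$ and $P_j^{-1}$ converge, $P$ does the same for $\lambda$. This proves the statement on signs.

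3) Call a path *transverse* if $\dot s>\langle v,\dot y\rangle$ along it. Consider $x_j(t)=(b_j(t),g_{j+1}(b_j(t),t))$. Along this path,
$$\dot s-\langle\nabla g_{j+1},\dot y\rangle=\partial_tg_{j+1}>\mu_j\|\dot y\|.$$
On the other hand, by (11),
$$\|v(x_j(t))-\nabla g_{j+1}(b_j(t),t)\|\le\omega\big(\sup|g-g_{j+1}|\big)+\sup\|\nabla g-\nabla g_{j+1}\|\le\mu_j.$$
So every $x_j$ is transverse.

Let $\Psi(x)\prec\Psi(x')$. For small $\tau>0$ we still have $\Psi(x+\tau e)\prec\Psi(x'-\tau e)$. Along a subsequence, the end points of the rising paths $\sigma_j$ converge to this pair. We have
$$\|P(b_j(t),t)-(\sigma_j(t),t)\|\le2\varepsilon_j,\qquad\|G(b_j(t),t)-x_j(t)\|\le\varepsilon_j.$$
So the end points of $x_j$ converge to $x+\tau e$ and $x'-\tau e$. For large $j$, the segments joining $x$ to the start of $x_j$ and the end of $x_j$ to $x'$ point almost vertically upwards, and hence are transverse. The three pieces form the required path. $\square$

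## 6 Convex Level Sets with a Prescribed Order

### 6.1 Existence of the Map and Description of Its Solutions

**Theorem 6.1** *Let $n\ge2$, let $\prec$ be the order of a cone field on $\mathbb R^n$, and let $\omega$ be a non-Osgood modulus. There are a homeomorphism $\Phi$ of $\mathbb R^n$ and a single valued map $\Gamma:\mathbb R^n\to\mathbb R^n$, satisfying (1) and with local modulus $\omega$, such that:*

1. *$x'\in J(x)$ if and only if $x'=x$ or $\Phi(x)\prec\Phi(x')$;*
2. *$\Gamma$ is cyclically pseudomonotone and maximal;*
3. *the weak solutions are exactly the functions $u\circ\Phi$ with $u$ nondecreasing;*
4. *the solutions are exactly the functions $u\circ\Phi$ with $u$ continuous and increasing, and their level surfaces are graphs of strongly concave $C^\infty$ functions on $\mathbb R^{m}$.*

*Proof:* Apply Theorem 5.1 with $\varepsilon=1/2$ and put
$$\Xi(y,s)=\big(y,s+\tfrac12\|y\|^2\big),\qquad\Phi=\Psi\circ\Xi,\qquad\Gamma(y,s)=\big(y-v(\Xi(y,s)),1\big).$$
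With a barrier $\gamma$ associate $F_\gamma(y,s)=s+\frac12\|y\|^2-\varphi(y)$. This function has the sign of $t-\gamma(\eta)$, where $(\eta,t)=\Phi(y,s)$. It is strongly convex in $y$, and its full gradient equals $\Gamma$ wherever it vanishes. Therefore
$$F_\gamma(x)=0,\quad x'\ne x,\quad\langle\Gamma(x),x'-x\rangle\ge0\quad\Longrightarrow\quad F_\gamma(x')>0.$$

1) Take for $\gamma$ the first barrier of Lemma 4.1 with $\xi_0=\Phi(x)$. We obtain $\Phi(x)\prec\Phi(x')$ for every nontrivial step of a chain. Conversely, let $\Phi(x)\prec\Phi(x')$. The preimage under $\Xi$ of a transverse path goes from $x$ to $x'$ with $\langle\Gamma,\dot x\rangle>0$. A fine subdivision of it is a chain in which all the inequalities are strict.

2) Every nontrivial step increases the last coordinate of $\Phi$, so closed chains are constant. Suppose that $x^*$ can be added to $\Gamma(x)$ in a pseudomonotone extension satisfying (1). If $\langle x^*,d\rangle>0$, then $\langle\Gamma(x+\tau d),d\rangle\ge0$ for $\tau>0$, and so $\langle\Gamma(x),d\rangle\ge0$. Hence $\Gamma(x)$ is a nonnegative multiple of $x^*$. By (1) they are equal.

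3) A weak solution cannot decrease along a chain with strict inequalities. By the proof of 1), $u=f\circ\Phi^{-1}$ is nondecreasing. Conversely, if $u$ is nondecreasing, then $\langle\Gamma(x),x'-x\rangle\ge0$ implies $f(x')\ge f(x)$. This gives the condition on the normals. It also gives quasiconvexity, as in [1, Theorem 6.1]: if $x$ lies on a segment, one of the ends $x'$ satisfies $\langle\Gamma(x),x'-x\rangle\ge0$.

4) Let $u$ be continuous and increasing. By Lemma 4.1, $f-f(x)$ has the sign of some $F_\gamma$. So $\{f\le f(x)\}=\{F_\gamma\le0\}$ and $\{f<f(x)\}=\{F_\gamma<0\}$. Hence $f$ is a solution with the stated level surfaces.

Conversely, a solution is a weak solution, so $u$ is continuous and nondecreasing. If $\xi\prec\xi'$ and $u(\xi)=u(\xi')$, then $u$ is constant on the nonempty open set $\{\xi'':\xi\prec\xi''\prec\xi'\}$. At the corresponding points the normal cone is $\{0\}$, a contradiction. $\square$

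The level surfaces are smooth, but we claim only continuity for $\Phi$ and for the solutions.

### 6.2 The Sandwich Inequalities

**Corollary 6.1** *Let $n\ge2$ and let $\omega$ be a non-Osgood modulus. There is a maximal cyclically pseudomonotone map on $\mathbb R^n$, satisfying (1) and with local modulus $\omega$, which has solutions $f_1,\dots,f_n$ such that:*

1. *$(f_1,\dots,f_n)$ is a homeomorphism of $\mathbb R^n$, and $f_i(\lambda e)=\lambda$ for all $i$ and $\lambda$;*
2. *the solutions are exactly the functions $u(f_1,\dots,f_n)$, where $u$ is continuous and increases strictly whenever all its arguments do;*
3. *$f_-=\min_if_i$ and $f_+=\max_if_i$. In particular, $f_-<f_+$ at every point outside the line $\mathbb Re$.*

*Proof:* Apply Theorem 6.1 to the open positive orthant, after a linear change of coordinates. The components $\Phi_i$ in the coordinates of the orthant are solutions. Each of their level surfaces meets $\mathbb Re$, so $k_i(\lambda)=\Phi_i(\lambda e)$ is an increasing homeomorphism of $\mathbb R$. Put $f_i=k_i^{-1}\circ\Phi_i$. This gives 1) and 2).

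For $x\ne\lambda e$, we have $x\in J(\lambda e)$ if and only if $\lambda<f_i(x)$ for all $i$. Hence $f_-=\min_if_i$, and similarly $f_+=\max_if_i$. If all the $f_i(x)$ equal $\lambda$, then $x=\lambda e$ by 1). $\square$

The assumption on $\omega$ is sharp. Suppose that $\int_0^1dr/\omega(r)=\infty$ and that $\Gamma$ has local modulus $\omega$. The level surfaces of solutions are locally $C^1$ graphs. Along each ray these graphs solve an ordinary differential equation with local modulus $\omega$, which has at most one solution through each point by Osgood's theorem [16]. So two level surfaces with a common point coincide near it, and assertion 1 is impossible.

The Nagumo type condition of [1] does not exclude our example. As stated in [1, Proposition 6.2], it follows from the local boundedness of $|\langle e,x_1-x_2\rangle|\,\|x_1^*-x_2^*\|$, so it holds for every continuous map. Restricting Corollary 6.1 to a neighbourhood of the origin shows that the uniqueness statement of [1, Theorem 6.4] needs a stronger hypothesis.

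### 6.3 The Orders That Occur

**Theorem 6.2** *Consider the cyclically pseudomonotone maps satisfying (1) on convex subsets of $\mathbb R^n$.*

1. *For $n=2$, a finite order occurs for some such map if and only if it is the intersection of two linear orders.*
2. *For $n=3$, the incidence order of a finite graph occurs for some such map if and only if the graph is planar. Moreover, every finite order with a planar cover graph occurs.*
3. *For $n\ge4$, every countable order occurs for some such map.*

*In all the existence statements the map can be taken as in Theorem 6.1, with any non-Osgood modulus.*

*Proof:* Necessity in 1) and 2) is Proposition 3.1. For sufficiency in 1), send each element to the pair of its ranks in the two linear orders, and apply Theorem 6.1 to the open quadrant.

For the other cases, let $\mathcal P$ be finite or countable. Suppose that we have distinct points $\eta_i\in\mathbb R^m$ and functions $h_l:\mathbb R^m\to\mathbb R$, for $i,l\in\mathcal P$, such that:

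- the $h_l$ are smooth, with uniformly bounded first and second derivatives;
- $h_l(\eta_i)=1$ if $l\le i$, and $h_l(\eta_i)=0$ otherwise;
- if $i<k$, all the $h_l$ are nondecreasing along some polygonal path from $\eta_i$ to $\eta_k$.

After a dilation, $\|\nabla h_l\|\le1$. The continuous function
$$\ell((\eta,t),p)=\sup_l\max\{0,-\langle\nabla h_l(\eta),p\rangle\}$$
then defines a cone field. Give the elements of $\mathcal P$ positive weights with sum $1$. Let $t_i\in(0,1]$ be the total weight of $\{l:l\le i\}$, and put $\xi_i=(\eta_i,t_i)$.

If $i<k$, parametrise the given path by $[t_i,t_k]$ in a $C^1$ way, with zero speed at the corners. Along it $\ell=0$, so $\xi_i\prec\xi_k$. Conversely, $t+h_i(\eta)$ increases along every rising path. So $\xi_i\prec\xi_k$ implies $t_k+h_i(\eta_k)>t_i+1$, which forces $i<k$. By Theorem 6.1, $\mathcal P$ occurs. It remains to construct the $\eta_i$ and the $h_l$.

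2) A finite planar graph can be drawn with noncrossing straight edges [17]. Draw the cover graph in this way, with vertices $\eta_i$. On each edge, interpolate the prescribed values of $h_l$ smoothly and monotonically, keeping them constant near the ends. The resulting function extends smoothly near each point of the drawing. A partition of unity gives a smooth extension with compact support. The cover graph of an incidence order is a subdivision of the graph, so it is planar when the graph is.

3) Label the elements of $\mathcal P$ by distinct integers; the sign $\le$ still denotes the order of $\mathcal P$. Using translates of one bump function, choose smooth $a_l:\mathbb R\to[0,1]$ with uniformly bounded first and second derivatives, equal to $1$ at the labels $i\ge l$ and to $0$ at the other labels. Since $m\ge3$, we may put
$$h_l(r_1,r_2,r_3,\dots)=(1-H(r_3))\,a_l(r_1)+H(r_3)\,a_l(r_2),\qquad\eta_i=(i,i,0,\dots,0).$$
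For $i<k$, follow the path whose first three coordinates pass through
$$(i,i,0),\quad(i,k,0),\quad(i,k,1),\quad(k,k,1),\quad(k,k,0).$$
On the second segment $h_l$ goes monotonically from $a_l(i)$ to $a_l(k)$, which is not smaller. On the other segments it is constant. $\square$

The Fraïssé limit of the finite orders is a countable order containing every countable order. So for each $n\ge4$ a single map serves for all of them.

In short: *there are forbidden finite orders exactly in dimensions two and three.*

## 7 The Revealed Preference Problem

Let $X=(0,\infty)^n$ be both the set of bundles and the set of prices, with income normalised to $1$. A *demand function* is a map $d:X\to X$ with $\langle p,d(p)\rangle=1$. The bundle $d(p)$ is *directly revealed preferred* to each other bundle $x'$ with $\langle p,x'\rangle\le1$. *Revealed preference* is the transitive closure of this relation, and the strong axiom of Houthakker [18] asks that it be irreflexive. A utility *generates* $d$ if $d(p)$ is its unique maximiser on each budget set.

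Mas-Colell [5] showed that preferences can be recovered from demand under Lipschitz type assumptions. The next theorem shows what can happen just beyond them, arbitrarily close to a Cobb–Douglas demand.

**Theorem 7.1** *Let $n\ge2$, let $\prec$ be the order of a cone field, let $\omega$ be a non-Osgood modulus and let $0<\varepsilon<1/(2n)$. There are a homeomorphism $\Phi:X\to\mathbb R^n$ and a bijective demand function $d$, with local modulus $\omega$ and $|p_id_i(p)-1/n|\le\varepsilon$, such that:*

1. *$x$ is revealed preferred to $x'$ if and only if $\Phi(x')\prec\Phi(x)$;*
2. *the continuous utilities generating $d$ are exactly the functions $u\circ\Phi$ with $u$ continuous and increasing. They are strictly quasiconcave, strictly increasing in each good, and have $C^\infty$ indifference surfaces.*

*Proof:* Let $B$ be an $n\times m$ matrix whose columns are orthonormal and orthogonal to $(1,\dots,1)$. With $\Psi$ and $v$ from Theorem 5.1, put
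$$\Xi(x)=(y,s)=\Big(B^\top\log x,\ \frac1n\sum_i\log x_i\Big),\qquad\Phi=\Psi\circ\Xi,\qquad p_i(x)=\frac{1/n-(Bv(\Xi(x)))_i}{x_i}.$$
Then $p(x)\in X$ and $\langle p(x),x\rangle=1$. With a barrier associate $U(x)=s-\varphi(y)$. Its gradient is $p(x)$ wherever $U(x)=0$. Everywhere on $X$ we have $x_i\partial_iU\ge1/n-\varepsilon$. Writing $k_i=h_i/x_i$, we also have
$$h^\top\nabla^2U(x)h=-\sum_ix_i\partial_iU(x)\,k_i^2-k^\top B\,\nabla^2\varphi(y)\,B^\top k\le-\Big(\frac1n-2\varepsilon\Big)\|k\|^2.$$
So $U$ is strictly concave. Using the second barrier of Lemma 4.1, we obtain
$$x'\ne x,\quad\langle p(x),x'\rangle\le1\quad\Longrightarrow\quad\Phi(x')\prec\Phi(x).\tag{13}$$
In particular, $x\mapsto p(x)$ is injective.

Let $f_0$ be the last component of $\Phi$. Its upper level sets are the sets $\{U\ge0\}$ of the constant barriers. They meet each budget set in a compact set, since $U\to-\infty$ when a coordinate tends to $0$ and the others stay bounded. So for any price $\bar p$, $f_0$ has a maximiser $x$ on the budget set. This point also maximises the corresponding $U$, and the first order condition gives $p(x)=\bar p$. Thus $x\mapsto p(x)$ is a continuous bijection of $X$. Its inverse $d$ is continuous by invariance of domain, and has the stated budget shares.

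One implication of 1) is (13). The other follows by subdividing a transverse path, as in Theorem 6.1. A utility generates $d$ exactly when it strictly respects revealed preference. Together with Lemma 4.1 and the properties of $U$, this gives 2).

For the modulus, let $x,x'$ lie in a compact convex subset of $X$, with $f_0(x')\ge f_0(x)$. Put $r=\|p(x)-p(x')\|$, and take $U$ for the constant barrier through $\Phi(x)$. Then
$$0\le U(x')\le\langle p(x),x'-x\rangle=\langle p(x)-p(x'),x'\rangle\le Cr.$$
The modulus of $v$ gives $\|\nabla U(x')-p(x')\|\le C\omega(U(x'))$. By strong concavity on the compact set,
$$\|x-x'\|\le C\|\nabla U(x)-\nabla U(x')\|\le C'\omega(r).\qquad\square$$

For the orthant, Theorem 7.1 says that after one relabelling of the bundles, all continuous strictly monotone utilities become strictly quasiconcave and generate the same demand. With the cone fields of Section 6.3, it says that for four or more goods every countable order is a restriction of the revealed preference relation of such a demand.

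## 8 Conclusion

The relation $J$ can be, up to a homeomorphism, the order of any cone field in the sense of Section 4. This holds with smooth level surfaces and with any non-Osgood modulus, and the solutions are then exactly the continuous increasing functions for that order. For maps with an orienting direction on a convex domain, dimension two restricts finite suborders to intersections of two linear orders, and dimension three imposes a planarity condition. From dimension four on, every countable order occurs. We have not characterised all the finite orders that occur in dimension three.
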